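\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ts}{^{\sf T}}
\newcommand{\bp}{{\bm\beta}}
\newcommand{\bD}{{\bm\Delta}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}

\title{On Neighbourhood Cross Validation Beyond One Newton Step}
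\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbourhood cross validation for a penalized regression with $n$ data and $p$ coefficients is currently made affordable by replacing each refit with one Newton step. For B-spline models with neighbourhoods of bounded size, Wood (2024) obtains an error of $O(p^3/n^2)$ in the mean criterion at $O(np^2)$ cost. We show that for any fixed $k$, and a sufficiently smooth loss, the error can be made $O\{(p/n)^k\}$ at cost $O(n+p^{k+1})$. This cost includes the derivatives with respect to the smoothing parameters. For the usual $p\asymp n^{1/5}$, the error available at $O(np^2)$ cost falls from $n^{-7/5}$ to $n^{-24/5}$, and $n^{-16/5}$ is available at $O(n)$ cost. One Newton step cannot in general improve on $n^{-8/5}$. The method tabulates the Taylor coefficients of the inverse gradient map once, after which each fold reads a bounded number of them. With at most two smooth terms, every polynomial accuracy is available at $O(np^2)$ cost, even for sliding neighbourhoods of polynomially growing width. For general additive models with $p\asymp n^\gamma$ and $\gamma\le1/4$, the accuracy exponent obtained is the best possible up to an absolute constant factor, unless the strong exponential time hypothesis is false.
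\end{abstract}

\section{Introduction}

This paper asks how accurately the neighbourhood cross validation (NCV) criterion of \citet{wood24} can be evaluated without exceeding the $O(np^2)$ cost of fitting a model with $p$ coefficients to $n$ data. Wood approximates each leave-out fit by one Newton step from the full fit. For B-spline models with neighbourhoods of bounded size he bounds the resulting error in the mean criterion by $O(p^3/n^2)$. Our first contribution is an algorithm for the same setting whose error is $O\{(p/n)^k\}$ and whose cost is $O(n+p^{k+1})$, for any fixed $k\ge2$. The two parts of the cost add rather than multiply. Hence when $p\asymp n^\gamma$ the order $k=\lfloor1/\gamma\rfloor+1$ fits within Wood's budget. Our second contribution is a conditional lower bound, showing that an accuracy exponent of order $1/\gamma$ is all that this budget can buy.

Omitting a neighbourhood of each predicted datum is a long established way of protecting cross validation from autocorrelation \citep{chu}, and one step deletion formulae go back at least to \citet{pregibon}. For fixed $p$ the one step error is $O(n^{-2})$ \citep{beirami,wilson}. \citet{rad} treat $p$ proportional to $n$, and \citet{rubinstein} find the sharp dependence on dimension and deletion size for logistic regression with Gaussian covariates. Approximations of higher order are also known. \citet{giordano} expand the estimate in the data weights, and \citet{wilson} minimize a regularized Taylor polynomial of each leave-out objective. Both obtain any fixed power of $1/n$, with constants that depend on the dimension, and they are the closest precedents for our accuracy bound. One may also simply take a second Newton step, as \citet{youngman} does for cluster folds. However, for every fold these methods need either a pass through the data or a contraction with a derivative array of up to $p^k$ entries. With $n$ folds the cost is then in general of order $n\min(n,p^k)$, which exceeds $np^2$ whenever $k\ge3$ and $p=o(n^{1/2})$. We know of no earlier method that goes beyond second order at $O(np^2)$ cost in this range.

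The saving comes from expanding the estimate in a linear perturbation of the objective, which has $p$ components, rather than in the $n$ data weights. With a local basis, omitting a neighbourhood acts as a perturbation with only a few non-zero components. Several ingredients are borrowed. Conjugate functions are used to derive the one step formula by \citet{wang}. The recursion for the inverse of a power series is classical \citep{bass}, as is the contraction of an array one index at a time \citep{yates}. Polynomial summaries of a regression loss appear in \citet{huggins}. Measuring error in the Hessian norm under local conditions follows \citet{bach} and \citet{rubinstein}. That choice of norm alone is what turns $p^3/n^2$ into $p^2/n^2$ when $k=2$.

To fix notation, let datum $i$ have $K$ linear predictors $\bX_i\bp$, where $\bX_i$ is $K\times p$, and loss $\cD_i(\bX_i\bp)$. This covers generalized additive models and their location, scale and shape extensions. The estimate $\hat\bp$ is a local minimizer of
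\[
L(\bp)=\sum_{i=1}^n\cD_i(\bX_i\bp)+\tfrac12\bp\ts\bS_\lambda\bp,\qquad \bS_\lambda=\sum_a\lambda_a\bS_a ,
\]
with a fixed number of smoothing parameters $\lambda_a=e^{\rho_a}$. For $\alpha\subset\{1,\ldots,n\}$ put $L_\alpha(\bp)=\sum_{i\in\alpha}\cD_i(\bX_i\bp)$, and let $\hat\bp^{-\alpha}$ minimize $L-L_\alpha$. If the loss is not convex, we mean the local minimizer near $\hat\bp$ identified in Theorem \ref{thm.acc}. Fold $j$ omits the data in $\alpha(j)$ and predicts those in a non-empty set $\delta(j)$, so that the NCV criterion is
\begin{equation}\label{ncv}
V=\sum_{j=1}^m\sum_{i\in\delta(j)}\cD_i\big(\bX_i\hat\bp^{-\alpha(j)}\big).
\end{equation}
Leave-one-out cross validation is the case $m=n$, $\alpha(j)=\delta(j)=\{j\}$.

Section \ref{sec.comp} defines the approximation and establishes its accuracy and its cost, including the cost of derivatives. Section \ref{sec.spline} works out the consequences for spline models and compares them with one Newton step. Section \ref{sec.lower} proves the lower bound. The appendices check the leverage assumption for random designs, extend the method to some dense bases, and deal with finite precision.

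\section{Computing the criterion to higher order}\label{sec.comp}

Fix an integer $k\ge2$. Write $T_l$ and $T_{\alpha,l}$ for the $l$th derivatives of $L$ and $L_\alpha$ at $\hat\bp$, viewed as symmetric multilinear forms. The vector obtained by placing $\bv$ in all but one slot of $T_{l+1}$ is $T_{l+1}[\cdot,\bv^l]$. Put
\[
\bH=T_2,\qquad \bG=\bH^{-1},\qquad \bg_\alpha=T_{\alpha,1},\qquad \bH_\alpha=T_{\alpha,2},\qquad \hat{\bm\eta}_i=\bX_i\hat\bp .
\]
Unmarked norms are Euclidean norms or the corresponding operator norms. The assumptions are as follows.
\begin{description}
\item[A1 (smoothness).] Each $\cD_i$ has $k+1$ continuous derivatives on the closed unit ball about $\hat{\bm\eta}_i$. Those of orders $2,\ldots,k+1$ have norm at most $B$ there.
\item[A2 (leverage).] $\bH$ is positive definite, $\|\bX_i\bG\bX_i\ts\|\le h$ for all $i$, and $\sum_i\bX_i\ts\bX_i\preceq\kappa\bH$.
\item[A3 (deletion).] For some $\sigma\in(0,1]$, every omitted set satisfies $\bH-\bH_\alpha\succeq\sigma\bH$.
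\item[A4 (local basis).] The non-zero columns of $\bX_i$ lie in a set $J_i$ of size at most $s$.
\end{description}
A4 is needed only for the cost, and is the sparsity that Wood uses in his error bound. Together with his condition that the inverse Hessian has entries of size $O(p/n)$, it gives $h=O(p/n)$ for B-splines. The constant $\kappa$ is bounded if the loss has curvature bounded below at the fit. It is also bounded if $\|\bG\|=O(p/n)$ and each basis function is supported on $O(n/p)$ data, a condition that does not require convexity. See also Appendix \ref{app.design}. Since $\|\bG^{1/2}\bH_\alpha\bG^{1/2}\|\le B|\alpha|h$, A3 holds with $\sigma=1/2$ as soon as $2B|\alpha|h\le1$.

Let $b_i=\|\nabla\cD_i(\hat{\bm\eta}_i)\|$. Errors will be measured in the norm $\|\bv\|_*=(h\bv\ts\bH\bv)^{1/2}$. By A2 it controls every linear predictor, since $\|\bX_i\bv\|\le\|\bv\|_*$. The size of a deletion is
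\begin{equation}\label{eps}
\epsilon_\alpha=(h\bg_\alpha\ts\bG\bg_\alpha)^{1/2}\le h\sum_{i\in\alpha}b_i .
\end{equation}

The change $\bD=\hat\bp^{-\alpha}-\hat\bp$ satisfies
\begin{equation}\label{fold}
\nabla L(\hat\bp+\bD)=\nabla L_\alpha(\hat\bp+\bD).
\end{equation}
The left side involves all the data but is the same function for every fold. The right side differs between folds, but involves only a few coordinates. We therefore invert the left side once and for all. Define multilinear maps $\Phi_r:(\mathbb R^p)^r\to\mathbb R^p$ by $\Phi_1[\bu]=\bG\bu$ and, for $2\le r\le k-1$,
\begin{equation}\label{rec}
\Phi_r=-\bG\sum_{l=2}^r\frac1{l!}\sum_{\substack{r_1+\cdots+r_l=r\\ r_1,\ldots,r_l\ge1}}T_{l+1}[\cdot,\Phi_{r_1},\ldots,\Phi_{r_l}] .
\end{equation}
Here $\Phi_{r_1}$ takes the first $r_1$ arguments of $\Phi_r$, $\Phi_{r_2}$ takes the next $r_2$, and so on. Put
\[
\Phi(\bu)=\sum_{r=1}^{k-1}\Phi_r[\bu^r],\qquad
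\bu_\alpha(\bD)=\sum_{l=0}^{k-1}\frac1{l!}T_{\alpha,l+1}[\cdot,\bD^l].
\]
These are the Taylor polynomials of the inverse of the left side of (\ref{fold}), and of its right side. The {\em tabulated iteration} is
\begin{equation}\label{tab}
\bD\leftarrow\bD+(\bI-\bG\bH_\alpha)^{-1}\big\{\Phi(\bu_\alpha(\bD))-\bD\big\}.
\end{equation}
For models with few terms we also use the {\em direct iteration}
\begin{equation}\label{dir}
\bD\leftarrow(\bH-\bH_\alpha)^{-1}\Big\{\bg_\alpha-\sum_{l=2}^{k-1}\frac1{l!}(T_{l+1}-T_{\alpha,l+1})[\cdot,\bD^l]\Big\},
\end{equation}
which is a fixed Hessian iteration for a Taylor model of the kind considered by \citet{wilson}.

Let $\tilde\bD_\alpha$ be the result of exactly $k-1$ steps of either iteration, started at $\bf0$. The approximate criterion is
\begin{equation}\label{vk}
V_k=\sum_{j=1}^m\sum_{i\in\delta(j)}\tilde\cD_i\big(\hat{\bm\eta}_i+\bX_i\tilde\bD_{\alpha(j)}\big),
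\end{equation}
where $\tilde\cD_i$ is the Taylor polynomial of $\cD_i$ of degree $k$ about $\hat{\bm\eta}_i$. For $k=2$ both iterations give the Newton step $(\bH-\bH_\alpha)^{-1}\bg_\alpha$, and $V_2$ is Wood's quadratic version of NCV. Like that version, $V_k$ never evaluates the loss away from the full fit, so it is finite even for losses with a restricted domain.

\subsection{Accuracy}

\begin{theorem}\label{thm.acc}
Under A1--A3 there are positive constants $r_0$, $\epsilon_0$ and $C$, depending only on $k$, $B$, $\kappa$ and $\sigma$, for which the following holds. If $\epsilon_\alpha\le\epsilon_0$ then $L-L_\alpha$ has exactly one stationary point $\hat\bp^{-\alpha}$ with $\|\hat\bp^{-\alpha}-\hat\bp\|_*\le r_0$. It is a strict local minimizer, and is the global minimizer if $L-L_\alpha$ is convex. For either iteration,
\begin{equation}\label{err.beta}
\|\hat\bp+\tilde\bD_\alpha-\hat\bp^{-\alpha}\|_*\le C\epsilon_\alpha^k .
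\end{equation}
If $\epsilon_{\alpha(j)}\le\epsilon_0$ for all $j$, then
\begin{equation}\label{err.V}
|V_k-V|\le C\sum_{j=1}^m\epsilon_{\alpha(j)}^k\sum_{i\in\delta(j)}(1+b_i).
\end{equation}
\end{theorem}

\begin{proof}
Write $\epsilon=\epsilon_\alpha$. All constants below, including those implied by $O(\cdot)$, depend only on $k,B,\kappa,\sigma$, and $\epsilon_0$ is reduced finitely many times as needed.

\smallskip\noindent{\em Rescaling.} Put $\bW=(h\bH)^{-1/2}$ and $\bD=\bW\bz$, so that $\|\bD\|_*=\|\bz\|$. Define
\[
f(\bz)=hL(\hat\bp+\bW\bz),\qquad f_\alpha(\bz)=hL_\alpha(\hat\bp+\bW\bz),\qquad \bE=\nabla^2f_\alpha({\bf0}).
\]
Then $\nabla f({\bf0})={\bf0}$, $\nabla^2f({\bf0})=\bI$, $\|\nabla f_\alpha({\bf0})\|=\epsilon$ and $\bI-\bE\succeq\sigma\bI$. By A2 the matrices $\bZ_i=\bX_i\bW$ satisfy $\|\bZ_i\|\le1$ and $h\sum_i\bZ_i\ts\bZ_i\preceq\kappa\bI$. Take $\|\bz\|\le1$, $2\le l\le k+1$ and unit vectors $\bv_1,\ldots,\bv_l$. By A1 and the Cauchy--Schwarz inequality,
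\[
h\sum_{i=1}^n\big|D^l\cD_i(\hat{\bm\eta}_i+\bZ_i\bz)[\bZ_i\bv_1,\ldots,\bZ_i\bv_l]\big|
\le hB\sum_{i=1}^n\|\bZ_i\bv_1\|\,\|\bZ_i\bv_2\|\le B\kappa .
\]
The penalty is quadratic. Hence on the unit ball the derivatives of orders $3,\ldots,k+1$ of $f$, $f_\alpha$ and $f-f_\alpha$ all have norm at most $B\kappa$, and also $\|\bE\|\le B\kappa$. None of these bounds involves $n$ or $p$.

\smallskip\noindent{\em The exact solution.} Let $r_0=\min\{1,\sigma/(2B\kappa)\}$. On the ball of radius $r_0$,
\begin{equation}\label{convex}
\tfrac12\bI\preceq\nabla^2f\preceq\tfrac32\bI,\qquad \nabla^2(f-f_\alpha)\succeq\tfrac\sigma2\bI .
\end{equation}
On the boundary of that ball, $f-f_\alpha$ exceeds its value at $\bf0$ by at least $\sigma r_0^2/4-\epsilon r_0$, which is positive for $\epsilon<\sigma r_0/4$. So the ball contains exactly one stationary point $\bz^*$, and it is an interior strict minimizer. Strong convexity gives $(\sigma/2)\|\bz^*\|^2\le\epsilon\|\bz^*\|$, that is $\|\bz^*\|\le2\epsilon/\sigma$.

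\smallskip\noindent{\em The inverse gradient.} Define $\phi_r$ by $\phi_r[h\bW\bu_1,\ldots,h\bW\bu_r]=\bW^{-1}\Phi_r[\bu_1,\ldots,\bu_r]$, and let $\phi(\bv)=\sum_{r=1}^{k-1}\phi_r[\bv^r]$. Because $\bG=h\bW^2$, the map $\phi_1$ is the identity, and the $\phi_r$ obey (\ref{rec}) with $\bG$ replaced by $\bI$ and $T_{l+1}$ by $D^{l+1}f({\bf0})$. By induction each $\phi_r$ has norm $O(1)$. So for small $\bv$ we have $\|\phi(\bv)\|\le2\|\bv\|$ and $D\phi(\bv)=\bI+O(\|\bv\|)$. Now substitute $\bz=\phi(\bv)$ into
\[
\nabla f(\bz)=\bz+\sum_{l=2}^{k-1}\frac1{l!}D^{l+1}f({\bf0})[\cdot,\bz^l]+O(\|\bz\|^k)
\]
and expand by multilinearity. The term of degree one in $\bv$ is $\bv$. The terms of each degree $2,\ldots,k-1$ cancel by (\ref{rec}). A bounded number of terms remain, each $O(\|\bv\|^k)$. Thus $\nabla f(\phi(\bv))=\bv+O(\|\bv\|^k)$. Take $\bv=\nabla f(\bz)$, whose norm is at most $3\|\bz\|/2$. By (\ref{convex}), $\|\bz'-\bz\|\le2\|\nabla f(\bz')-\nabla f(\bz)\|$ on the ball of radius $r_0$. Therefore, for all $\bz$ of norm below a positive constant,
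\begin{equation}\label{inverse}
\phi(\nabla f(\bz))=\bz+O(\|\bz\|^k).
\end{equation}

\smallskip\noindent{\em The iterations.} In the new coordinates both iterations have the form
\[
\bz\leftarrow\Gamma(\bz)=\bz+(\bI-\bE)^{-1}\{\chi(\bz)-\bz\}.
\]
We claim that in both cases
\begin{equation}\label{chi}
\chi(\bz^*)=\bz^*+O(\epsilon^k),\qquad D\chi(\bz)=\bE+O(\epsilon)\quad\text{for }\|\bz\|\le4\epsilon/\sigma .
\end{equation}
For (\ref{tab}), $\chi=\phi\circ\psi$, where $\psi$ is the Taylor polynomial of $\nabla f_\alpha$ of degree $k-1$. On the stated ball $\psi(\bz)=O(\epsilon)$ and $D\psi(\bz)=\bE+O(\epsilon)$, so the chain rule gives the second part of (\ref{chi}). Also $\psi(\bz^*)=\nabla f_\alpha(\bz^*)+O(\epsilon^k)$ and $\nabla f_\alpha(\bz^*)=\nabla f(\bz^*)$. Since $\phi$ has a bounded derivative near $\bf0$, the first part follows from (\ref{inverse}). For (\ref{dir}), $\chi(\bz)=\bz-\pi(\bz)$, where $\pi$ is the Taylor polynomial of $\nabla(f-f_\alpha)$ of degree $k-1$. Then $\pi(\bz^*)=O(\epsilon^k)$ and $D\pi(\bz)=\bI-\bE+O(\epsilon)$, which again gives (\ref{chi}).

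Now $D\Gamma=(\bI-\bE)^{-1}(D\chi-\bE)$ and $\|(\bI-\bE)^{-1}\|\le1/\sigma$. The ball of radius $2\epsilon/\sigma$ about $\bz^*$ contains $\bf0$ and lies within the region covered by (\ref{chi}). On it, for some constant $C_1$,
\[
\|\Gamma(\bz)-\bz^*\|\le C_1\epsilon\|\bz-\bz^*\|+C_1\epsilon^k .
\]
For small $\epsilon$ this shows that $\Gamma$ maps the ball into itself. The initial error is $O(\epsilon)$, so the error after $r\le k-1$ steps is $O(\epsilon^{r+1})$. This proves (\ref{err.beta}).

\smallskip\noindent{\em The criterion.} The exact and approximate changes in any linear predictor have norm at most $4\epsilon/\sigma\le1$, and they differ by $O(\epsilon^k)$. On the unit ball about $\hat{\bm\eta}_i$ we have $\|\nabla\cD_i\|\le b_i+B$. Replacing $\cD_i$ by $\tilde\cD_i$ adds an error of $O(\epsilon^{k+1})$. Summation gives (\ref{err.V}).
\end{proof}

The constants do not depend on $\bm\lambda$. If the assumptions hold uniformly on a set of smoothing parameters, then a minimizer of $V_k$ over that set minimizes $V$ to within twice the supremum of the bound (\ref{err.V}). Also $\|\bv\|\le(\|\bG\|/h)^{1/2}\|\bv\|_*$, so (\ref{err.beta}) is a Euclidean bound on the coefficients whenever $\|\bG\|=O(h)$.

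\subsection{Tabulation algorithms}

Cost is measured in arithmetic operations, given $\hat\bp$, with a derivative of one $\cD_i$ counted as $O(1)$. The index lists used below depend only on the design and the folds, and are prepared once by sorting. Let
\[
U_j=\bigcup_{i\in\alpha(j)\cup\delta(j)}J_i,\qquad t=\max_j|U_j|,\qquad
w=\sum_{j=1}^m\big\{|\alpha(j)\,\triangle\,\alpha(j-1)|+|\delta(j)|\big\},
\]
where $\triangle$ is the symmetric difference and $\alpha(0)=\emptyset$. For a sliding window that predicts one datum at a time, $w=O(n)$ whatever the width. Let $M$ be the number of distinct sets $J_i$, and $M'$ the number of distinct sets $U_j$.

\begin{theorem}\label{thm.cost}
Under A1--A4, and with $\bar k=\max(k,3)$, the criterion $V_k$ and its gradient with respect to $\bm\rho$ can be computed at each of the following costs:
\begin{enumerate}
\item[(i)] $O(n+w+mt^{\bar k}+p^{k+1})$, by the tabulated iteration with full tables;
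\item[(ii)] $O\{n+w+mt^{\bar k}+p^3+M't^{k-1}(M+p^2)\}$, by the tabulated iteration with partial tables;
\item[(iii)] $O(n+p^3+wp^2+mM)$, by the direct iteration.
\end{enumerate}
The implied constants depend only on $k$, $s$, $K$ and the number of smoothing parameters.
\end{theorem}

\begin{proof}
The gradient is treated in section \ref{sec.deriv}. Here we compute the value.

Each datum contributes at most $s^l$ entries to a derivative array of order $l$. So $\bH,T_3,\ldots,T_k$ are formed in $O(n+p^2)$ operations and $\bG$ in $O(p^3)$. For $l\ge3$ the array $T_l$ has $O(M)$ non-zero entries. The arrays $T_{\alpha(j),l}$ are carried from one fold to the next by adding and subtracting the contributions of the data that enter and leave, at total cost $O(w)$. Once each $\tilde\bD_{\alpha(j)}$ is known on $U_j$, the sum (\ref{vk}) costs a further $O(w)$.

\smallskip\noindent{\em One fold of the tabulated iteration.} Write $U=U_j$ and $\alpha=\alpha(j)$. The vector $\bu_\alpha(\bD)$ vanishes outside $U$ and depends only on $\bD_U$. The matrix $\bH_\alpha$ vanishes outside $U\times U$, so $\bI-\bG\bH_\alpha$ is block triangular, with diagonal blocks $\bI-\bG_{UU}(\bH_\alpha)_{UU}$ and $\bI$. It is non-singular by A3. The $U$ coordinates of (\ref{tab}) therefore form a closed iteration,
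\begin{equation}\label{small}
\bD_U\leftarrow\bD_U+\{\bI-\bG_{UU}(\bH_\alpha)_{UU}\}^{-1}\{\Phi(\bu_\alpha(\bD))_U-\bD_U\}.
\end{equation}
This reads only those entries of $\Phi_r$ and $T_{\alpha,l}$ whose indices all lie in $U$. There are $O(t^k)$ of them. Allowing $O(t^3)$ for the linear solves, the fold costs $O(t^{\bar k})$.

\smallskip\noindent{\em Full tables.} Store $\Phi_r$ as an array with $r+1$ indices. To form one term of (\ref{rec}), start from $T_{l+1}$ and contract its last $l$ slots with $\Phi_{r_1},\ldots,\Phi_{r_l}$, one slot at a time. Then contract the first slot with $\bG$. Contraction with $\Phi_{r_a}$ raises the number of indices by $r_a-1\ge0$, and the final number is $r+1$. So no intermediate array has more than $p^{r+1}$ entries, and each entry is a sum of $p$ products. Thus $\Phi_r$ costs $O(p^{r+2})$. Since $r\le k-1$, this proves (i).

\smallskip\noindent{\em Partial tables.} For each distinct $U$, compute only the vectors $\Phi_r[{\bf e}_{a_1},\ldots,{\bf e}_{a_r}]\in\mathbb R^p$ with $a_1,\ldots,a_r\in U$, where the ${\bf e}_a$ are coordinate vectors. Proceed in order of increasing $r$. By (\ref{rec}), each such vector is obtained from earlier ones by a bounded number of contractions with the sparse arrays $T_{l+1}$ and one multiplication by $\bG$. That costs $O(M+p^2)$. There are $O(t^{k-1})$ vectors for each $U$, which proves (ii).

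\smallskip\noindent{\em Direct iteration.} Maintain $(\bH-\bH_{\alpha(j)})^{-1}$ from fold to fold. If $d$ data enter or leave, the matrix changes by rank at most $Kd$, and it is non-singular before and after the change. When $Kd\le p$ the Woodbury identity updates the inverse in $O(dp^2)$ operations. Otherwise direct inversion costs $O(p^3)=O(dp^2)$. Each step of (\ref{dir}) then costs $O(M+p^2)$. Since $m\le w$, this proves (iii).
\end{proof}

For example, take leave-one-out with $K=1$, and write $\bx_i\ts$ for the row $\bX_i$. The first correction to the Newton step involves
\[
\bx_i\ts\Phi_2[\bx_i,\bx_i]=-\tfrac12\sum_{j=1}^n\cD_j'''(\hat\eta_j)\,(\bx_j\ts\bG\bx_i)^3 .
\]
Evaluated from the right side, this needs a pass through the data for every $i$. Evaluated from the table, it needs $s^3$ entries.

Whole leave-out coefficient vectors are also cheap. If $\bD^+$ is the result of one step of (\ref{tab}) from $\bD$, then $\bD^+=\Phi(\bu_\alpha(\bD))+\bG\bH_\alpha(\bD^+-\bD)$. The right side depends only on $\bD_U$ and $\bD^+_U$, so the remaining coordinates cost $O(pt^{k-1})$ per fold.

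\subsection{Derivatives with respect to the smoothing parameters}\label{sec.deriv}

Each of the three algorithms takes a fixed number of steps, with no convergence test or line search. It is a sequence of arithmetic operations applied to the entries of $\bS_\lambda$ and of $D^l\cD_i(\hat{\bm\eta}_i)$, $0\le l\le k$. The theorem of \citet{baur} states that all first partial derivatives of a rational function computed by such a sequence can be computed in a constant multiple of its length. This is reverse mode differentiation.

Applying it gives the matrix $\partial V_k/\partial\bS_\lambda$ and the derivatives of $V_k$ with respect to the loss derivatives. The chain rule, using loss derivatives up to order $k+1$, turns the latter into $\partial V_k/\partial\hat\bp$ in $O(n+p)$ further operations. Implicit differentiation of $\nabla L(\hat\bp)={\bf0}$ gives ${\rm d}\hat\bp/{\rm d}\rho_a=-\lambda_a\bG\bS_a\hat\bp$, so that
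\[
\frac{{\rm d}V_k}{{\rm d}\rho_a}=\lambda_a\,{\rm tr}\Big\{\Big(\frac{\partial V_k}{\partial\bS_\lambda}\Big)\ts\bS_a\Big\}
-\lambda_a\Big(\frac{\partial V_k}{\partial\hat\bp}\Big)\ts\bG\bS_a\hat\bp .
\]
This costs $O(p^2)$ for each $a$, which completes the proof of Theorem \ref{thm.cost}. These are the exact derivatives of $V_k$, as required by the nested quasi-Newton optimization of \citet{wood24}.

\section{Consequences for spline models}\label{sec.spline}

In a B-spline model, $J_i$ is determined by the knot cell that datum $i$ occupies in each smooth term. A univariate or tensor product term has $O(p)$ cells. So a model with $q$ smooth terms, counted over all its linear predictors, has $M=O(p^q)$. Of course $M\le n$ as well.

\begin{corollary}\label{cor}
Let $p\asymp n^\gamma$ with $0<\gamma<1$, let $m\le n$ and let $\sum_j|\delta(j)|=O(n)$. Suppose that A1, A2 and A4 hold for the order $k$ used, with $h=O(p/n)$ and with $B$, $\kappa$, $s$ and $\max_ib_i$ bounded.
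\begin{enumerate}
\item[(a)] If $|\alpha(j)|,|\delta(j)|\le d=o(n/p)$, then $V/n$ is obtained with error $O\{(dp/n)^k\}$ at cost $O(nd^{\bar k}+p^{k+1})$. In particular, for bounded $d$ and $k=\lfloor1/\gamma\rfloor+1$,
\[
\frac{|V_k-V|}{n}=O\big\{(p/n)^{\lfloor1/\gamma\rfloor+1}\big\}\quad\text{at cost }O(np^2).
\]
For bounded $d$ and $\gamma\le1/3$, the error $O\{(p/n)^{\lfloor1/\gamma\rfloor-1}\}$ is obtained at cost $O(n)$.
\item[(b)] Suppose that $w=O(n)$, and that $|\alpha(j)|\le n^{1-\gamma-\zeta}$ for some $\zeta>0$. Suppose also that $q\le2$, or $\gamma\ge1/2$, or $m=O(p^2)$. Then for every fixed $A$, $V/n$ is obtained with error $O(n^{-A})$ at cost $O(np^2)$.
\item[(c)] For leave-one-out with $q\le1+1/(2\gamma)$, and every fixed $A$, $V/n$ is obtained with error $O(n^{-A})$ at cost $O(np^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In every case $h\max_j|\alpha(j)|\to0$, so for large $n$ A3 holds and (\ref{eps}) allows Theorem \ref{thm.acc} to be applied.

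For (a), $\epsilon_\alpha=O(dp/n)$, $t\le2sd$ and $w\le3nd$. Use Theorem \ref{thm.cost}(i). The term $p^{k+1}$ is $O(np^2)$ for $k\le1/\gamma+1$, and is $O(n)$ for $k\le1/\gamma-1$.

For (b), $\epsilon_\alpha=O(n^{-\zeta})$, and each of the three conditions gives $mM=O(np^2)$. Use Theorem \ref{thm.cost}(iii) with $k\ge A/\zeta$.

For (c), $t\le s$ and $M'=M$. Then $M'M=O(p^{2q})=O(np^2)$ and $M'p^2\le np^2$. Use Theorem \ref{thm.cost}(ii) with $k\ge A/(1-\gamma)$.
\end{proof}

Part (b) covers sliding windows that are almost as wide as $n/p$. Part (c) covers three smooth terms when $\gamma=1/5$, and five when $\gamma=1/9$. Bounded $b_i$ are assumed only for brevity. If $\max_ib_i=O(\log n)$, then (\ref{err.V}) adds a power of $\log n$ to the error in (a), and leaves (b) and (c) unchanged. Table \ref{tab.rates} lists the exponents given by part (a).

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
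$p$ & Wood's bound, & One Newton step, & Corollary \ref{cor}(a), & Corollary \ref{cor}(a),\\
 & cost $O(np^2)$ & worst case & cost $O(n)$ & cost $O(np^2)$\\\hline
$n^{1/3}$ & $1$ & $4/3$ & $4/3$ & $8/3$\\
$n^{1/5}$ & $7/5$ & $8/5$ & $16/5$ & $24/5$\\
$n^{1/9}$ & $5/3$ & $16/9$ & $64/9$ & $80/9$
\end{tabular}
\caption{Exponents $A$ for which the error in $V/n$ is $O(n^{-A})$, with neighbourhoods of bounded size and any fixed number of smooth terms.}\label{tab.rates}
\end{table}

\noindent{\bf Poisson example.} The gain cannot be had from a sharper analysis of one Newton step. Take $\cD_i(\eta)=e^\eta-y_i\eta$, with no penalty and a piecewise constant basis. Let each of the $p$ cells hold $N=n/p$ data, of which two thirds equal $0$ and one third equal $3$. Then $\hat\bp={\bf0}$, and the assumptions hold with $h=p/n$ and $\kappa=1$. On omitting datum $i$, the Newton step predicts $a_i=-(y_i-1)/(N-1)$, whereas the exact refit predicts $\log(1+a_i)$. The losses differ by
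\[
\cD_i\{\log(1+a_i)\}-\cD_i(a_i)=\frac{(y_i-1)^3}{2(N-1)^2}+O(N^{-3}).
\]
The average of $(y_i-1)^3$ is $2$. So the one step error in $V/n$ is $(p/n)^2+O\{(p/n)^3\}$, which shows that the second column of exponents in Table \ref{tab.rates} is attained.

\section{A limit on the attainable accuracy}\label{sec.lower}

When $\gamma<1/2$, Corollary \ref{cor} gives leave-one-out error $n^{-A}$ at cost $O(np^2)$ if either $A$ or $q$ is at most a constant multiple of $1/\gamma$. We now show that a restriction of this form is necessary. The strong exponential time hypothesis (SETH) asserts that for every $\zeta>0$ there is a clause width for which satisfiability with $v$ variables cannot be decided in time $O\{2^{(1-\zeta)v}\}$. We use the following consequence, due to \citet{williams} together with the sparsification lemma of \citet{ipz}.

\begin{quote}
Under SETH, for every $\zeta>0$ there is a $c_0$ such that no $O(N^{2-\zeta})$ time algorithm decides whether two given sets $\cA,\cB$, each of $N$ binary vectors of length $c_0\log_2N$, contain an orthogonal pair with one member in each set.
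\end{quote}

\citet{backurs} used this problem to show that fitting kernel machines is hard. In the instances below the fit is easy, and only the cross validation is hard. Splitting the vectors into short blocks is a standard device in such reductions. Inputs are rationals of $O(\log n)$ bits, and time refers to a machine with words of that length.

\begin{theorem}\label{thm.lower}
Assume SETH. For each $\zeta\in(0,1/2]$ there is a constant $c$ with the following property. Fix $\gamma\in(0,1/2]$, a spline degree $\nu\ge0$, and $q,A\ge c/\gamma$. Consider leave-one-out cross validation of Poisson log-linear models with offsets, having $q$ additive B-spline terms of degree $\nu$, one penalty matrix per term and $p\asymp n^\gamma$. No $O(n^{2-\zeta})$ time algorithm returns $V/n$ to within $n^{-A}$ for all such models.

This remains true for the models that satisfy A1--A4 for every $k$, with $h=p/n$, $B=\kappa=1$, $\sigma=1/2$ and $b_i\le2$, and when $\hat\bp$ is supplied to any fixed polynomial accuracy.
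\end{theorem}

\begin{proof}
Let $c_0$ be the constant above for $\zeta/2$. Put $q_0=\lceil2c_0/\gamma\rceil$ and $c=8c_0+4$, so that $q\ge q_0$ and $A\ge4q_0+4$. Suppose that the algorithm exists, and let $\cA,\cB$ be given, with $N$ large. Constants may depend on $q$, $\gamma$ and $\nu$.

Pad the vectors with zeros and split them into $q$ blocks of length $D=\lfloor\gamma\log_2N\rfloor$, in such a way that only the first $q_0$ blocks can be non-zero. Let $R=2^D$ and $n=2N$. For $i\in\cA$ and $j\in\cB$, let $r_{ij}\le q_0$ be the number of blocks in which the two vectors are not orthogonal. Let $N_r$ be the number of pairs with $r_{ij}=r$. An orthogonal pair exists exactly when $N_1+\cdots+N_{q_0}<N^2$, so it suffices to find these counts.

\smallskip\noindent{\em The design.} Give each term $2R(\nu+1)$ B-splines on equally spaced knots, so that $p\asymp n^\gamma$. For each term choose $2R$ covariate values at the midpoints of knot intervals that are $\nu+1$ apart. The basis vectors at these values have disjoint supports and a common squared norm $\omega\in(0,1]$, which is a rational depending only on $\nu$. For term $l$, label these vectors of $\mathbb R^p$ as ${\bf a}_{lv}$ and ${\bf a}'_{lv}$, with $v\in\{0,1\}^D$. Each member of $\cA$ or $\cB$ becomes one datum. If $v_{il}$ is block $l$ of vector $i$, set
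\[
\bx_i=\sum_{l=1}^q{\bf a}_{lv_{il}},\quad y_i=1\quad(i\in\cA),\qquad\qquad
\bx_j=\sum_{l=1}^q{\bf a}'_{lv_{jl}},\quad y_j=0\quad(j\in\cB).
\]

\smallskip\noindent{\em The penalty.} For a number $\tau\ge4qn$, put
\[
\bF=\frac1{2R\omega}\sum_{l=1}^q\ \sum_{v,v':\,v\cdot v'\ne0}{\bf a}'_{lv'}{\bf a}_{lv}\ts,\qquad \bS=\tau(\bI-\bF)\ts(\bI-\bF).
\]
Both matrices are block diagonal by term, so $\bS$ is a sum of one penalty per term. We have $\bF^2={\bf0}$. Also $\|\bF\|\le1/2$, because an $R\times R$ binary matrix has norm at most $R$. Hence $\bS\succeq qn\bI$ and $\bS^{-1}=\tau^{-1}(\bI+\bF)(\bI+\bF)\ts$.

Write $P_{ij}=\bx_i\ts\bS^{-1}\bx_j$. Since $\|\bx_i\|^2\le q$, all $|P_{ij}|\le1/n$. For $i\in\cA$ we have $\bF\ts\bx_i={\bf0}$, so $\bS^{-1}\bx_i=\tau^{-1}(\bx_i+\bF\bx_i)$. It follows that
\begin{equation}\label{kernel}
P_{ij}=\frac{\omega}{2R\tau}\,r_{ij}\qquad(i\in\cA,\ j\in\cB).
\end{equation}

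\smallskip\noindent{\em The loss.} Let $\bp^0=\bS^{-1}\sum_iy_i\bx_i$, $o_i=\bx_i\ts\bp^0$ and $\mu=n^{-2q_0-2}$. Take exposures $\mu_j=\mu$ for $j\in\cB$ and $\mu_i=\mu^2$ for $i\in\cA$, and let
\[
\cD_i(\eta)=\mu_ie^{\eta-o_i}-y_i\eta .
\]
Up to a known constant, this is the Poisson negative log likelihood with offset $\log\mu_i-o_i$.

\smallskip\noindent{\em The fits.} Omit datum $i$, and write $\xi_j=\bx_j\ts(\bp-\bp^0)$. The stationarity condition is
\[
\bp-\bp^0=-\bS^{-1}\Big(y_i\bx_i+\sum_{j\ne i}\mu_je^{\xi_j}\bx_j\Big).
\]
Its solutions correspond to the solutions of
\begin{equation}\label{xi}
\xi_{j'}=-y_iP_{j'i}-\sum_{j\ne i}\mu_jP_{j'j}e^{\xi_j},\qquad j'=1,\ldots,n.
\end{equation}
The right side of (\ref{xi}) maps $[-1,1]^n$ into itself, and is a contraction in the maximum norm with constant at most $3\mu$. By strict convexity its fixed point gives the leave-out fit. This fit therefore satisfies $|\xi_{j'}+y_iP_{j'i}|\le3\mu$ for all $j'$.

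The same argument with no datum omitted shows that the full fit has $|\xi_j|\le3\mu$. It also shows that the full fit can be found to any fixed polynomial accuracy in a bounded number of iterations, each of cost $O(n+p^2)$. At the full fit $b_i\le2$, and on the unit ball all higher derivatives of $\cD_i$ are at most $e^2\mu\le1$. Since $\bH\succeq\bS\succeq qn\bI$, the leverages are at most $1/n$ and $\sum_i\bx_i\bx_i\ts\preceq\bH$. So A1--A4 hold with the stated constants.

\smallskip\noindent{\em The criterion.} Fold $i$ contributes $\mu_ie^{\xi_i}-y_i(o_i+\xi_i)$ to $V$, with $\xi_i$ taken from (\ref{xi}). For $i\in\cB$ this is $\mu+O(\mu^2)$. For $i\in\cA$, substitute $\xi_j=-P_{ij}+O(\mu)$ into (\ref{xi}) with $j'=i$. Since $\sum_j|P_{ij}|\le1$, the contribution is
\[
P_{ii}-o_i+\mu\sum_{j\in\cB}P_{ij}e^{-P_{ij}}+O(\mu^2).
\]
Therefore
\begin{equation}\label{Vexp}
V=V^0+\mu\sum_{i\in\cA}\sum_{j\in\cB}P_{ij}e^{-P_{ij}}+O(n\mu^2),\qquad V^0=N\mu+\sum_{i\in\cA}(P_{ii}-o_i).
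\end{equation}
The instance and the number $V^0$ can be constructed in $O(n+p^3)=O(n^{3/2})$ operations. The supposed algorithm returns $V$ with error at most $n^{1-A}\le n\mu^2$, which is absorbed by the remainder in (\ref{Vexp}).

\smallskip\noindent{\em Recovering the counts.} Run the algorithm for $\tau=4qq_0n/a$, with $a=1,\ldots,q_0$. Put $\theta=\omega/(8qq_0Rn)$ and $z_r=e^{-r\theta}$. By (\ref{kernel}), run $a$ has $P_{ij}=a\theta r_{ij}$. Subtracting $V^0$ from its output and dividing by $a\theta\mu$ gives
\[
Y_a=\sum_{r=1}^{q_0}rN_rz_r^a
\]
with error $O(n\mu/\theta)$. The nodes $z_1,\ldots,z_{q_0}$ lie in $[1/2,1]$ and are at least $\theta/2$ apart. Let
\[
\sum_{a=1}^{q_0}c_{ra}z^{a-1}=\prod_{r'\ne r}\frac{z-z_{r'}}{z_r-z_{r'}}
\]
be their Lagrange polynomials. Then $rN_rz_r=\sum_ac_{ra}Y_a$ and $\sum_a|c_{ra}|\le(4/\theta)^{q_0-1}$. Since $R\le n^{1/2}$, we have $4/\theta\le n^2$ for large $n$. Each $N_r$ is thus obtained with error $O(n\mu\,n^{2q_0})=O(1/n)$, and rounding recovers it exactly.

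All of this needs only $O(\log n)$ bits of precision. Up to logarithmic factors the total time is $O(n^{2-\zeta}+n^{3/2})$. This is $O(N^{2-\zeta/2})$, contradicting the choice of $c_0$.
\end{proof}

For $\gamma\le1/4$ we have $np^2=O(n^{3/2})$, so $\zeta=1/2$ may be used and $c$ is an absolute constant. Under SETH, the best accuracy exponent $A(\gamma)$ available at cost $O(np^2)$ for every fixed number of terms then satisfies
\[
\frac{3}{4\gamma}\le(1-\gamma)\big(\lfloor1/\gamma\rfloor+1\big)\le A(\gamma)\le\frac c\gamma .
\]
Appendix \ref{app.bits} explains why the algorithmic bound holds in the same model of computation as the lower bound. The restriction on the number of terms in Corollary \ref{cor}(c) is likewise optimal up to a constant factor.

For $1/4<\gamma<1/2$, taking $\zeta=1-2\gamma$ shows that $A(\gamma)$ is still finite. For $\gamma\ge1/2$ it is infinite, by Corollary \ref{cor}(b).

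\section{Conclusions}

With a local basis, the cost of the Newton step method is enough for a much more accurate evaluation of NCV. The inverse gradient map is common to all folds, so it can be expanded once, and each fold then reduces to a small problem on the coefficients that its data touch. At $p\asymp n^{1/5}$ this gives sixth order accuracy in $p/n$ at $O(np^2)$ cost. It gives fourth order accuracy at $O(n)$ cost, which is the order of one Newton iteration for the full fit even when sparsity is exploited.

The results concern orders of growth, and no timings are reported. The constants in the cost grow roughly like $s^k$, and the full tables occupy $O(p^k)$ storage. So $k=3$ or $4$ is likely to be the useful range for models with many terms. Order $k$ also needs $k+1$ derivatives of the loss. For a general dense basis Theorem \ref{thm.acc} still applies, but the cost savings do not, except as described in Appendix \ref{app.dense}.

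The lower bound is a worst case statement, obtained from heavily penalized models, and its constant $c$ is not explicit. Two questions remain open. One is the exact value of $A(\gamma)$. The other is whether models with many terms allow higher order accuracy at $O(np^2)$ cost when the neighbourhoods are wide enough to touch most of the coefficients.

\appendix

\section{Leverage under a random design}\label{app.design}

Let $K=1$, and let the covariate vectors be independent draws from a density on $[0,1]^q$ that is bounded below by a positive constant. Let each term be a spline of fixed degree on equally spaced knots. Drop one B-spline from every term after the first. This makes the basis linearly independent and preserves A4.

Any function in the model can be written as $\varphi=\varphi_0+\sum_l\varphi_l$, with $\varphi_0$ constant and $\int\varphi_l=0$. Then $\int\varphi^2=\varphi_0^2+\sum_l\int\varphi_l^2$. Each $\varphi_l$ is a polynomial of fixed degree on intervals of length at least $1/p$, so $\|\varphi_l\|_\infty^2=O(p)\int\varphi_l^2$. Hence $\|\varphi\|_\infty^2\le C_0p\,\mathbb E\varphi^2$ for a constant $C_0$. Equivalently, every possible model matrix row satisfies $\bx\ts{\bm\Sigma}^{-1}\bx\le C_0p$, where ${\bm\Sigma}=\mathbb E\,\bx\bx\ts$.

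The matrix Chernoff bound \citep[Theorem 1.1]{tropp} concerns a sum of independent positive semi-definite $p\times p$ matrices, each of norm at most $R$, whose sum has mean $n\bI$. It implies that the smallest eigenvalue of the sum is at least $n/2$, except with probability at most $pe^{-n/(8R)}$. Take $R=C_0p$. If $p\log p=o(n)$, then $\sum_i\bx_i\bx_i\ts\succeq n{\bm\Sigma}/2$ with probability tending to one.

On this event, suppose that $\bS_\lambda\succeq{\bf0}$ and $\cD_i''(\hat\eta_i)\ge d_0>0$ for all $i$. Then $\bH\succeq d_0\sum_i\bx_i\bx_i\ts$, and A2 holds with $\kappa=1/d_0$ and $h=2C_0p/(d_0n)$. For Poisson and logistic regression, this curvature condition and A1 both hold, for every $k$, at any $\bm\lambda$ for which the fitted linear predictors are bounded.

\section{Dense bases with a sparse factor}\label{app.dense}

Suppose that $\bX_i=\bX'_i\bQ$, where the $\bX'_i$ satisfy A4 and $\bQ$ is a $p'\times p$ matrix with $p'\ge p$. This occurs when a B-spline basis is reparameterized or has constraints absorbed into it. It also occurs for arbitrary bases once their covariates have been discretized, as in \citet{wood17}.

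Put $\bG'=\bQ\bG\bQ\ts$, and let primes denote the loss derivative arrays formed from the $\bX_i'$. Define $\Phi_r'$ by (\ref{rec}) from these arrays and $\bG'$. Then $\bu_\alpha(\bD)=\bQ\ts\bu'_\alpha(\bQ\bD)$, and induction on $r$ gives
\[
\bQ\,\Phi_r[\bQ\ts\bu_1,\ldots,\bQ\ts\bu_r]=\Phi'_r[\bu_1,\ldots,\bu_r].
\]
Also $\bQ(\bI-\bG\bH_\alpha)=(\bI-\bG'\bH'_\alpha)\bQ$. The two matrices in parentheses have the same determinant, so both are non-singular. Hence $\bQ\bD$ follows iteration (\ref{tab}) with the primed quantities, and $V_k$ depends on $\bD$ only through $\bQ\bD$. Forming $\bG'$ costs $O(n+p'^3)$. So parts (i) and (ii) of Theorem \ref{thm.cost} hold with $p'$ in place of $p$, and with the index sets of the $\bX'_i$.

\section{Finite precision}\label{app.bits}

Suppose that $t$ is bounded, and that the loss values, the $b_i$ and the entries of $\bX_i$, $\bS_\lambda$ and $\bG$ are bounded by a power of $n$. The tabulated algorithm then consists of a bounded number of stages. Each stage either solves linear systems, or forms sums of polynomially many products, each with a bounded number of factors.

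The linear systems have polynomially bounded condition numbers. For (\ref{small}) this holds because the inverse matrix is a block of $(\bH-\bH_\alpha)^{-1}\bH$, and $\|(\bH-\bH_\alpha)^{-1}\|\le\|\bG\|/\sigma$. With a backward stable solver, each stage therefore amplifies absolute errors by at most a power of $n$. So for any fixed $A$, inputs and arithmetic of $O(\log n)$ bits suffice to obtain $V_k/n$ to within $n^{-A}$.

\end{document}
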